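# Realizable Levels of Diversity in Abstract Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

The extensions of an *argumentation framework (AF)* represent alternative viewpoints, and two of them are *$k$-diverse* if their symmetric difference has size $k$. The values of $k$ attained in one AF can have gaps. We call the set of these values the *spectrum* of the AF and ask which sets of integers are spectra.

We consider naive, admissible, complete, stable, preferred, semi-stable, and stage semantics. Under each of them, almost all subsets of $\{2,\dots,n\}$ are spectra, and every such subset becomes one after adding at most one number. We characterize the spectra with at most two odd elements by explicit inequalities. In contrast, recognizing spectra is NP-hard for sets with exactly *three odd* elements, and for sets with exactly *one even* element, even in unary encoding. For the last four semantics, both cases are NP-complete. Our proofs also show that recognizing the distance sets of binary codes of unrestricted length is NP-complete.

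## 1 Introduction

Abstract argumentation [6] describes a debate by a directed graph of arguments and attacks, called an *argumentation framework (AF)*. A semantics selects the sets of arguments that can be accepted together, the *extensions*. Fichte, Hecher, Mahmood, and Wang [8] measure the disagreement between two extensions by the size of their symmetric difference. They study the complexity of deciding whether a given AF attains a given *level of diversity*. They also observe that levels can be skipped: one of their AFs has the stable levels 4 and 6 and no others.

This raises a converse question: *which patterns of disagreement are possible at all?* Example 1 shows that the answer depends on arithmetic.

**Example 1.** A town council considers the following arguments.

- **ro**: build a road.
- **da**: build a dam.
- **fo**, **qu**: preserve the forest, and keep the town quiet.
- **va**, **fi**: preserve the valley, and protect the fishery.

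There is money for only one project, so ro and da attack each other. Further mutual attacks join ro with fo and qu, and da with va and fi. The stable extensions are $\{\mathrm{ro},\mathrm{va},\mathrm{fi}\}$, $\{\mathrm{da},\mathrm{fo},\mathrm{qu}\}$, and $\{\mathrm{fo},\mathrm{qu},\mathrm{va},\mathrm{fi}\}$. The two projects are 6-diverse, and each is 3-diverse from building nothing. So the set of levels is $\{3,6\}$. We will see that $\{4,100\}$ and $\{3,8,9\}$ arise from other AFs, whereas $\{3,8\}$ arises from none. ◁

We call the set of all levels of an AF its *spectrum*.

**Contributions.** The following results hold for each of the seven semantics in Table 1.

1. Almost all subsets of $\{2,\dots,n\}$ are spectra, and each of the others is one level short of a spectrum (Theorems 8 and 9).
2. We characterize the spectra with at most two odd levels (Theorem 13).
3. Recognizing spectra is NP-hard with one even level (Theorem 15) and with three odd levels (Theorem 17). Neither number can be lowered unless P = NP.

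| Input set | adm, comp, nai | stab, pref, semi, stag | Reference |
|---|---|---|---|
| no even level | in P | in P | Cor. 19 |
| exactly one even level | NP-hard | NP-complete | Th. 15 |
| at most two odd levels | in P | in P | Th. 13 |
| exactly three odd levels | NP-hard | NP-complete | Th. 17 |

*Table 1: The complexity of deciding whether a set of integers, written in unary, is a spectrum.*

Statements marked (⋆) are proved in the appendix.

**Related Work.** Dunne et al. [7] characterize, for several semantics, the families of sets that are the extensions of an AF. We use their theorem for membership in NP, and we borrow their use of self-attacking auxiliary arguments. Baumann et al. [2] study which *numbers* of extensions are possible.

In coding theory, one usually bounds the size of a code whose distances are *contained* in a given set [1, 9]. We require every given distance to occur. The study of such exact distance sets in metric spaces goes back at least to Kelly and Nordhaus [11].

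The closest hardness results that we know are due to Chvátal [4], for set families with a prescribed matrix of intersection sizes, and to Lemke, Skiena, and Smith [12], for variants of reconstructing points from their multiset of distances. In these problems, the input determines the number of points and the multiplicity of every value. A spectrum gives neither, so our reductions have to enforce both through the values alone. For this we use the classical inequalities of negative type [5] and averaging in the style of the Plotkin and Johnson bounds [13].

## 2 Preliminaries

We use basic facts on graphs [3]. In particular, the edges of a regular bipartite multigraph, and those of a complete graph of even order, can be partitioned into perfect matchings.

**Complexity.** Hardness refers to polynomial-time many-one reductions, and numbers in inputs are written in unary. The problem *Distinct 3-Partition* asks whether $3n$ given distinct positive integers can be partitioned into $n$ triples of equal sum. It is NP-hard in unary encoding [10].

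**Abstract Argumentation.** An AF is a finite directed graph $F=(A,R)$, where $(a,b)\in R$ means that $a$ attacks $b$. A set $S\subseteq A$ *defends* $a$ if it attacks every attacker of $a$. The *range* of $S$ consists of $S$ and all arguments that it attacks. The set $S$ is

- *conflict-free* if it contains no attack, and *admissible* (adm) if it also defends its members;
- *complete* (comp) if it is admissible and contains every argument that it defends;
- *stable* (stab) if it is conflict-free with range $A$;
- *naive* (nai) or *preferred* (pref) if it is a maximal conflict-free or admissible set, respectively;
- *stage* (stag) or *semi-stable* (semi) if it is conflict-free or admissible, respectively, with maximal range among such sets.

Maximality refers to inclusion. We write $\sigma(F)$ for the extensions under semantics $\sigma$. Given a family of sets, call two elements *incompatible* if no member contains both.

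**Proposition 2** ([7]). *Let $\mathcal S$ be a non-empty finite family of finite sets.*

1. *For $\sigma\in\{\mathrm{stab},\mathrm{stag}\}$, some AF has $\sigma(F)=\mathcal S$ iff $\mathcal S$ is an antichain and, for every $S\in\mathcal S$, each element of $(\bigcup\mathcal S)\setminus S$ is incompatible with some element of $S$.*
2. *For $\sigma\in\{\mathrm{pref},\mathrm{semi}\}$, some AF has $\sigma(F)=\mathcal S$ iff $\mathcal S$ is an antichain and the union of any two distinct members contains an incompatible pair.*

**Codes.** A *(binary) code* $\mathcal C$ is a finite family of finite sets, called *words*. We put $d(X,Y)=|X\triangle Y|$ and
$$\Delta(\mathcal C)=\{d(X,Y)\mid X,Y\in\mathcal C,\ X\ne Y\}.$$
The *parity* of a word is that of its size. A distance is odd iff the two words have different parities.

## 3 Spectra in Abstract Argumentation

As in the diversity problem for extensions in [8], we compare non-empty extensions.

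**Definition 3.** The *$\sigma$-spectrum* of an AF $F$ is $\Delta(\sigma(F)\setminus\{\emptyset\})$. Its elements are the *levels* of $F$.

We study the following problem.

> **Div-Spec$_\sigma$**
> *Input:* a finite set $D$ of positive integers.
> *Question:* is $D$ the $\sigma$-spectrum of some AF?

**Remark 4.** The conflict-free spectra are $\emptyset$, $\{2\}$, and $\{1,\dots,n\}$ for $n\ge2$. Without a conflict-free set of size two, only the first two arise. Otherwise, levels 1 and 2 occur, and deleting a suitable argument turns a distance $k\ge3$ into $k-1$. An AF with $n$ arguments and no attacks gives $\{1,\dots,n\}$.

From now on, $\sigma$ is one of the seven semantics in Table 1. Except under adm and comp, extensions form an antichain, so level 1 is impossible. We call $D$ *eligible* if $\sigma\in\{\mathrm{adm},\mathrm{comp}\}$ or $1\notin D$.

Every spectrum is eligible and is the distance set of a code. The next notion gives a partial converse for all seven semantics at once.

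**Definition 5.** An element is *private* to a word if it lies in that word and in no other. A code is *pointed* if all words, with at most one exception, have a private element.

**Lemma 6 (⋆).** *If $\mathcal C$ is pointed and $\Delta(\mathcal C)$ is eligible, then $\Delta(\mathcal C)$ is a $\sigma$-spectrum.*

Private elements also allow us to insert further levels.

**Lemma 7 (⋆).** *Let $\mathcal C$ be pointed, let $h\ge1$, and let $E\subseteq\{2,4,\dots,2h\}$.*

1. *If some word has at least $h$ private elements, then $\Delta(\mathcal C)\cup E$ is the distance set of a pointed code.*
2. *Suppose that two words $X\ne Y$ have at least $h$ private elements each, $2h\in E$, and $J\subseteq\{0,\dots,h-1\}$. Then $\Delta(\mathcal C)\cup E\cup\{d(X,Y)-2j\mid j\in J\}$ is the distance set of a pointed code.*

**Abundance of Spectra.** A single extra level near the top removes every obstruction.

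**Theorem 8.** *Every non-empty finite set $D\subseteq\{2,3,\dots\}$ becomes a $\sigma$-spectrum after adding $\max D+1$ if $\max D$ is even, and $\max D-1$ otherwise.*

*Proof.* The two largest elements of the resulting set are $2h$ and $2h+1$ for some $h\ge1$. Take disjoint words of sizes $h$ and $h+1$. Lemma 7(2) adds the level $2h$ and any selection of smaller levels greater than 1. Now apply Lemma 6. ∎

Usually, no extra level is needed.

**Theorem 9 (⋆).** *The fraction of subsets of $\{2,\dots,n\}$ that are not $\sigma$-spectra is at most $2^{-\Omega(n^{1/4})}$.*

## 4 Complexity of Recognizing Spectra

We first establish membership and prepare two tools for hardness.

**Lemma 10.** *Div-Spec$_\sigma$ is in NP for $\sigma\in\{\mathrm{stab},\mathrm{pref},\mathrm{semi},\mathrm{stag}\}$.*

*Proof.* The empty set is a spectrum. Given an AF with spectrum $D\neq\emptyset$, keep one pair of extensions per level, and delete the arguments common to all retained extensions. Both steps preserve the conditions of Proposition 2. The resulting family has distance set $D$, at most $2|D|$ members, and at most $2|D|\max D$ arguments. We guess such a family and check its distances and the conditions of Proposition 2. An antichain with at least two members does not contain $\emptyset$, so this certifies that $D$ is a spectrum. ∎

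Both reductions start from a problem about magic labelings. For a set $L$ of positive integers, call a simple graph *$(L,c)$-magic* if its edges can be labeled bijectively by $L$ such that the labels at every vertex sum to $c$.

**Lemma 11 (⋆).** *From an instance of Distinct 3-Partition, one can compute in polynomial time, and in unary, integers $m\ge12$ and $c$ and a set $L$ of $3m$ integers in $(c/4,c/2)$ with sum $mc$ such that:*

1. *if the instance is positive, some cubic bipartite graph with $m$ vertices on each side is $(L,c)$-magic;*
2. *if the instance is negative, no simple graph is $(L,c)$-magic.*

For such an instance, let $H$ be the power of two with $m<H\le2m$, and let $Q=500m^3H$. After scaling, **we assume that $c$ and all labels are multiples of $Q$.** All numbers remain polynomially bounded.

For a word $Z$, let $\chi(Z)$ be its characteristic vector and let $\hat Z=\mathbf 1-2\chi(Z)$. The second tool is standard [5].

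**Lemma 12.** *For words $X_1,\dots,X_r,Y_1,\dots,Y_r,Z$, the vector $w=\sum_i(\chi(X_i)-\chi(Y_i))$ satisfies*
$$\|w\|^2=\sum_{i,j}d(X_i,Y_j)-\sum_{i<j}\big(d(X_i,X_j)+d(Y_i,Y_j)\big),$$
$$\langle w,\hat Z\rangle=\sum_i\big(d(Z,X_i)-d(Z,Y_i)\big),\qquad |\langle w,\hat Z\rangle|\le\|w\|_1\le\|w\|^2.$$

*Proof.* Consider an element in $\alpha$ of the $X_i$ and $\beta$ of the $Y_i$. It contributes $(\alpha-\beta)^2$ to both sides of the first identity. To both sides of the second, it contributes $\beta-\alpha$ if it lies in $Z$, and $\alpha-\beta$ otherwise. The inequalities hold because $\hat Z$ has entries $\pm1$ and $w$ is integral. ∎

### 4.1 At Most Two Odd Levels

**Theorem 13.** *Let $D$ be eligible, and let $e$ be its largest even element, or $0$ if there is none.*

1. *If $D$ has no odd element, then $D$ is a $\sigma$-spectrum.*
2. *If $b$ is the only odd element, then $D$ is a $\sigma$-spectrum iff $e\le2b$.*
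3. *If $a<b$ are the only odd elements, then $D$ is a $\sigma$-spectrum iff some even $s\in D$ satisfies*
$$b-a\le s\le b+a\qquad\text{and}\qquad e\le2\min\{s,b\}.$$

*Proof.* For necessity, let $D=\Delta(\mathcal C)$. In cases 2 and 3, both parities occur. Two words of one parity are within distance $b$ of any word of the other, so $e\le2b$.

In case 3, the matrix of distances between even and odd words contains both $a$ and $b$. Hence some row or column contains both, and the triangle inequality gives an even level in $[b-a,b+a]$. Let $s$ be the largest such level. If $e\le a+b$, then $e=s$ and we are done.

Otherwise, choose words with $d(X,Y)=e$ and $d(S,T)=a$, where $S$ has the parity of $X$. Since $d(X,T)+d(Y,T)\ge e>a+b$, both summands equal $b$. Thus $d(X,S)$ and $d(Y,S)$ are even levels in $[b-a,b+a]$, and $e\le2s$.

For sufficiency, we construct pointed codes and apply Lemma 6. We may assume $D\ne\emptyset$. In cases 1 and 2, apply Lemma 7(1) to $\{\emptyset,X\}$ with $|X|=e$ and $|X|=b$, respectively. In case 3, let $r=(a+s-b)/2$, so that $0\le r<s/2$, and put
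$$\pi_S=\min\{r,\ s-e/2\},\qquad \pi_T=\pi_S+b-s=\min\{(a+b-s)/2,\ b-e/2\},$$
$$\rho=s-e/2-\pi_S,\qquad \tau=r-\pi_S,\qquad \pi=e/2-\tau=\min\{e/2,\ s-r\}.$$
These are non-negative integers, and $\pi\ge s/2$. Give four words $S,T,X,Y$ respectively $\pi_S,\pi_T,\pi,\pi$ private elements. Add $\rho$ elements common to $S$ and $T$, another $\tau$ common to $S$ and $X$, and another $\tau$ common to $S$ and $Y$. Then
$$d(S,T)=a,\quad d(S,X)=d(S,Y)=s,\quad d(T,X)=d(T,Y)=b,\quad d(X,Y)=e.$$
The code is pointed because $\pi_T-\pi_S$ is odd. Lemma 7(2) with $h=s/2$ adds any even levels in $[2,s]\cup(e-s,e]$. As $e\le2s$, this covers all even elements of $D$. ∎

**Example 14.** The set $\{3,8\}$ from Example 1 violates $e\le2b$. The set $\{3,5,6,10\}$ is a spectrum, as witnessed by $s=6$. The set $\{3,4,5,10\}$ is not, since the only candidate $s=4$ is too small. ◁

### 4.2 One Even Level

With a single even level, all words of the same parity are equidistant. We choose the odd levels so that the remaining distances have to form a square with constant row and column sums, up to a known correction on the diagonal.

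**Theorem 15.** *Div-Spec$_\sigma$ is NP-hard on sets with exactly one even element. This restriction is NP-complete for $\sigma\in\{\mathrm{stab},\mathrm{pref},\mathrm{semi},\mathrm{stag}\}$.*

*Proof.* Membership follows from Lemma 10. For hardness, take the scaled instance $(L,c)$ and put
$$u=(2m-1)c,\qquad e=8u,\qquad b=e+1-4c,\qquad a_i=2u+2i+1\quad(1\le i\le m),$$
$$D_1=\{e,b\}\cup\{b-2\ell\mid\ell\in L\}\cup\{a_1,\dots,a_m\}.$$
Only $e$ is even, and $1<a_i<3u<b-2\ell$ for all $i$ and $\ell$.

Suppose the instance is positive, and take the bipartite graph from Lemma 11. Its bipartite complement is $(m-3)$-regular and has a perfect matching. So we can number both sides $1,\dots,m$ such that equally numbered vertices are non-adjacent. Let $\ell_{ij}$ be the label between left vertex $i$ and right vertex $j$, or $0$ if there is no edge.

Take disjoint sets $B_{ij}$ with $|B_{ii}|=3u-i$, and $|B_{ij}|=2c+\ell_{ij}$ for $i\ne j$. Let $X_i$ consist of $\bigcup_jB_{ij}$ and $i$ private elements. Let $Y_j$ consist of $\bigcup_iB_{ij}$ and $j$ private elements. All these words have size $4u$. Finally, add one fresh element common to all $Y_j$.

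Distinct words of the same kind have distance $e$. Moreover, $d(X_i,Y_j)=e+1-2|B_{ij}|$, which is $a_i$ for $i=j$ and $b-2\ell_{ij}$ otherwise. The value $b$ occurs since $m>4$. The code is pointed with distance set $D_1$, so $D_1$ is a spectrum by Lemma 6.

The converse follows from Lemma 11(2) and the next claim.

**Claim 16 (⋆).** *If $D_1$ is the distance set of any code, then an $(L,c)$-magic graph exists.* ∎

### 4.3 Three Odd Levels

The previous reduction uses the $m$ small odd levels to force many words of each parity. With three odd levels, this is no longer possible. Instead, two small odd levels force four words that confine all the others. A quadratic inequality then determines how many others there are.

**Theorem 17.** *Div-Spec$_\sigma$ is NP-hard on sets with exactly three odd elements. This restriction is NP-complete for $\sigma\in\{\mathrm{stab},\mathrm{pref},\mathrm{semi},\mathrm{stag}\}$.*

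*Proof.* Membership follows from Lemma 10. For hardness, take the scaled instance $(L,c)$ and put
$$N=4c-c/m,\qquad e=N+2c+2,\qquad b=N+c+3,$$
$$D_2=\{c+3,\ 3c+3,\ b\}\cup\{e\}\cup\{e+\ell\mid\ell\in L\}.$$
Exactly the first three elements are odd.

Suppose the instance is positive. For distinct vertices $u,v$ of the graph from Lemma 11, let $\ell_{uv}$ be the label of $uv$, or $0$ for a non-edge. Form the multigraph in which $uv$ has multiplicity $(c/m+2\ell_{uv})/H$. It has degree $N/H$ and is a union of copies of $K_{2m}$ and a regular bipartite multigraph. Hence it splits into $N/H$ perfect matchings.

For each matching, take a fresh copy of the vector space over $\mathbb F_2$ with $H$ elements. Assign distinct non-zero linear forms to the $m$ edges of the matching. Give one end of each edge the zero set of its form, and give the other end the complement. The sets of two vertices are at distance $H$ if the vertices are matched, and $H/2$ otherwise.

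Let $B$ be the union of all copies, and let $B_u$ be the union of the sets given to $u$. Then
$$|B|=N,\qquad |B_u|=N/2,\qquad d(B_u,B_v)=\tfrac12(N+c/m+2\ell_{uv})=2c+\ell_{uv}.$$
Take fresh disjoint sets $T,U,V$ of size $c$ and $O_u$ of size $N/2$. Define
$$X_1=T,\quad Y_1=\emptyset,\quad X_2=B\cup U,\quad Y_2=B\cup T\cup V,\quad Z_u=V\cup B_u\cup O_u.$$
Now give every word one more private element, and add one fresh element common to $Y_1$ and $Y_2$. The resulting distances are
$$d(X_1,Y_1)=c+3,\qquad d(X_2,Y_2)=3c+3,\qquad d(Z_u,Z_v)=e+\ell_{uv},$$
$$d(X_1,X_2)=d(Y_1,Y_2)=d(Z_u,X_i)=e,\qquad d(X_1,Y_2)=d(X_2,Y_1)=d(Z_u,Y_i)=b.$$
By Lemma 6, $D_2$ is a spectrum. The converse follows from Lemma 11(2) and the next claim.

**Claim 18 (⋆).** *If $D_2$ is the distance set of any code, then an $(L,c)$-magic graph exists.* ∎

### 4.4 The Boundary of Hardness

**Corollary 19.** *Fix $p,q\in\{0,1,2,\dots,\infty\}$, and restrict Div-Spec$_\sigma$ to sets with at most $p$ even and at most $q$ odd elements. If $\mathrm P\ne\mathrm{NP}$, the restriction is NP-hard iff ($p\ge1$ and $q=\infty$) or ($p=\infty$ and $q\ge3$). It is in P if $p=0$ or $q\le2$. For $\sigma\in\{\mathrm{stab},\mathrm{pref},\mathrm{semi},\mathrm{stag}\}$, it is also in P if $p$ and $q$ are finite.*

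*Proof.* Theorems 15 and 17 give hardness, and Theorem 13 handles $q\le2$. Among three words, two have an even distance. So a spectrum without even levels has at most one element, which reduces $p=0$ to Theorem 13.

If $p$ and $q$ are finite, there are only polynomially many unary inputs of each length. Such a sparse language is not NP-hard unless P = NP [14]. Moreover, the certificate in Lemma 10 is then determined, up to renaming, by the sizes of constantly many cells of its Venn diagram. Each size is at most $\max D$, so we can try all certificates. ∎

**A Note on Binary Codes.** Claims 16 and 18 concern arbitrary codes. Keeping one pair of words per distance gives a short certificate, as in Lemma 10. We therefore obtain a result that does not mention argumentation.

**Corollary 20.** *Deciding whether a set of integers, written in unary, is the distance set of some binary code is NP-complete. This holds for sets with exactly one even element and for sets with exactly three odd elements.*

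## 5 Conclusion

We studied which levels of diversity can occur together in an AF. Under all seven semantics, every finite set of positive even numbers is a spectrum, and so are almost all subsets of $\{2,\dots,n\}$. The constraints caused by up to two odd levels are explicit inequalities. With a third odd level, they can express an NP-hard problem.

For naive, admissible, and complete semantics, we proved hardness but no upper bound for the general problem. The argument of Lemma 10 does not apply there, because a subfamily of a realizable family need not be realizable. It also remains open how many arguments are needed to realize a given spectrum.

## A Complete Proof Details

### A.1 Proofs of Section 3

**Proof of Lemma 6.** If $\Delta(\mathcal C)=\emptyset$, take a single unattacked argument. Otherwise, write $\mathcal C=\{X_0,\dots,X_r\}$, where $p_i$ is private to $X_i$ for $i\ge1$. Replacing each $X_i$ by $X_i\triangle X_0$ preserves all distances and keeps each $p_i$ private. So assume $X_0=\emptyset$, and let $U=\bigcup_iX_i\setminus\{p_1,\dots,p_r\}$. Both constructions start with the arguments $U\cup\{p_1,\dots,p_r\}$ and mutual attacks between distinct $p_i$.

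*Case 1: $\sigma\notin\{\mathrm{adm},\mathrm{comp}\}$.* Add mutual attacks between $p_i$ and every $u\in X_i\cap U$. For $i\ge1$, this intersection is non-empty because $1\notin\Delta(\mathcal C)$. Hence the naive extensions are $U$ and the sets $\{p_i\}\cup(U\setminus X_i)$. These are the non-empty sets $X_i\triangle U$ for $0\le i\le r$, so their distance set is $\Delta(\mathcal C)$.

The AF is symmetric and has no self-attacks. Thus conflict-free sets are admissible and naive sets are stable, and all five semantics coincide.

*Case 2: $\sigma\in\{\mathrm{adm},\mathrm{comp}\}$.* Add an unattacked argument $g$. A *requirement* $(a,M)$ is a fresh self-attacking argument that attacks $a$ and is attacked by the members of $M$. An admissible set containing $a$ must then meet $M$. Add the requirements
$$(u,\{p_i\mid u\in X_i\})\ \text{ for }u\in U,\qquad (p_i,\{a\})\ \text{ for }i\ge1\text{ and }a\in X_i\cup\{g\}.$$
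An admissible set contains no requirement and at most one $p_i$. If it contains no $p_i$, it is a subset of $\{g\}$. If it contains $p_i$, it equals $X_i\cup\{g\}$.

Conversely, each $X_i\cup\{g\}$ with $0\le i\le r$ is admissible. It defends no $u\in U\setminus X_i$, and no $p_j$ with $j\ne i$, the latter because of $(p_j,\{p_j\})$. A conflict-free set never defends a self-attacking argument, so $X_i\cup\{g\}$ is complete. Under both semantics, the non-empty extensions are therefore exactly the sets $X_i\cup\{g\}$. ∎

**Proof of Lemma 7.** Suppose we add a copy of a word $X$ in which $i\ge1$ private elements are replaced by fresh ones. The copy is at distance $2i$ from $X$, and it has the same distance as $X$ from every other word. Both $X$ and the copy now have $i$ private elements, and the other words keep theirs. Doing this for all $2i\in E$ in decreasing order proves (1).

For (2), fix $h$ private elements of $X$ and $h$ of $Y$. For each $j\in J$, add copies $X_j,Y_j$ in which these elements are replaced by two fresh $h$-sets that have exactly $j$ elements in common. Then $d(X_j,Y_j)=d(X,Y)-2j$, and every other new distance is $2h$ or lies in $\Delta(\mathcal C)$. The copies have $h-j\ge1$ private elements, while $X$ and $Y$ retain at least $h$. Now apply (1). ∎

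**Proof of Theorem 9.** Let $n$ be large, let $K=\lfloor n^{1/4}\rfloor$, and choose $D\subseteq\{2,\dots,n\}$ uniformly at random. Disjoint pairs of consecutive integers lie in $D$ independently with probability $1/4$. So, except with probability $2^{-\Omega(K)}$, there are even numbers
$$e\in[n-K,\ n-1],\qquad f\in[n-4K^2,\ n-3K^2]$$
with $e,e+1,f,f+1\in D$. We show that every such $D$ is a spectrum.

We construct a word $Z$, and two words $X_k,Y_k$ for each $k\in D$ with $k>f+1$. Let $\delta_k=\lfloor k/2\rfloor-e/2$. Put $r(X_k)=\max\{\delta_k,0\}$, and put $r=0$ on all other words. The values of $r$ are at most $K$, and at most $K$ of them are non-zero.

For each pair $U,V$ of words, put $r(U)+r(V)$ fresh elements into exactly these two words, except that the pair $X_k,Y_k$ receives $\max\{-\delta_k,0\}$ elements. There are $O(K^2)$ words, so each receives $O(K^3)=o(n)$ elements. We can thus fill every word $U$ up to size $e/2+2r(U)$ with a positive number of private elements. Now $d(X_k,Y_k)=2\lfloor k/2\rfloor$, and all other distances equal $e$.

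The word $Z$ has at least $e/2-K^2\ge f/2$ private elements. Add a copy $Z'$ in which $f/2$ of them are replaced by fresh ones. Then add one fresh element common to $Z'$ and all $Y_k$ with $k$ odd. This gives $d(X_k,Y_k)=k$ and $d(Z,Z')=f+1$, and all other distances lie in $\{e,e+1\}$.

The code is pointed with distance set $D\cap[f+1,n]$. Lemma 7(2), applied to $Z,Z'$ with $h=f/2$, adds the rest of $D$. Lemma 6 completes the proof. ∎

### A.2 Proof of the Labeling Lemma

**Proof of Lemma 11.** After an affine change, we have distinct integers $x_1,\dots,x_{3n}$ with sum $0$, to be partitioned into zero-sum triples. We may assume that $n\ge4$ is even. Indeed, adding $K,2K,-3K$ for some $K>\max_i|x_i|$ does not change the answer, because $-3K$ lies in only one zero-sum triple.

We first divide the numbers into $n$ *groups* of three with non-zero sums. Sort them and take consecutive triples. The sums strictly increase and add up to $0$. So at most one triple has sum $0$, and it is not the last. If there is one, exchange its largest number with the smallest number of the next triple. Both sums are then positive.

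*Step 1: an auxiliary graph.* Let $G$ be the prism formed by two $n$-cycles with corresponding vertices joined. It is cubic and bipartite, with $n$ *left* and $n$ *right* vertices. A *star* is the set of three edges at a vertex. Number the edges $1,\dots,3n$ so that the right stars correspond to the groups.

Every edge cut of $G$ with at most three edges is a star. A cut that splits both cycles, or neither, has at least four edges. If it splits just one cycle, then one side $W$ lies within that cycle, and the cut has at least $2+|W|$ edges.

*Step 2: two edge weightings.* A *circulation* is an edge weighting with sum zero on every star. Alternating weights $\pm1$ on a cycle give a circulation, and the fundamental cycles of a spanning tree give a basis of all circulations. We compute an integral circulation $\beta$ such that
$$\sum_{i\in M}\pm\beta_i\ne0\quad\text{for all signs and all non-star edge sets }M\text{ with }1\le|M|\le3.\tag{1}$$
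For such an $M$, the graph $G-M$ is connected, so some cycle meets $M$ in exactly one edge. Each sum in (1) is therefore a non-zero linear form in the basis coefficients. There are $t=O(n^3)$ forms. Choose the coefficients successively from $\{0,\dots,t\}$, each time avoiding the zeros of the forms whose last variable is the current one. Each form excludes at most one value, so this succeeds.

We also compute an integral weighting $\varphi$ that sums to zero on each left star and to $-\sum_{i\in M}x_i$ on each right star $M$. Set $\varphi=0$ outside a spanning tree, and solve the equations by repeatedly removing a leaf. The last equation holds since $\sum_ix_i=0$. All entries are bounded in absolute value by $\sum_i|x_i|$.

*Step 3: the labels.* For $1\le i\le3n$, define the *items*
$$A_i=(x_i,0),\qquad B_i=(\varphi_i,\beta_i),\qquad C_i=(-x_i-\varphi_i,-\beta_i).$$
They are distinct by (1). We determine the zero-sum triples of distinct items that contain a $B$-item or a $C$-item.

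If such a triple contains both $B_i$ and $C_i$, it is $\{A_i,B_i,C_i\}$. Otherwise, (1) shows that the indices of its $B$- and $C$-items form a star. All three items then have the same letter, since mixed signs on a star give some $\pm2\beta_i\ne0$. The $B$-items of a left star and the $C$-items of a right star sum to zero. The $B$-items of a right star do not, because groups have non-zero sums. Consequently:

- (i) $B_i$ lies in exactly two zero-sum triples, one of which is $\{A_i,B_i,C_i\}$;
- (ii) apart from $\{A_i,B_i,C_i\}$, every zero-sum triple containing $A_i$ consists of $A$-items.

Map each item $(y,z)$ to $y+\mu z$, where the integer $\mu$ exceeds three times the largest absolute first coordinate. This map is injective, and a triple has sum zero iff its image does. Next, add to all images an integer $\kappa$ exceeding four times their largest absolute value. Let $L$ be the resulting set, $c=3\kappa$, and $m=3n$. Then $L\subseteq(c/4,c/2)$ has $3m$ elements and sum $mc$. With $\mu$ and $\kappa$ chosen minimally, all numbers are polynomially bounded.

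*Step 4: correctness.* Suppose the instance is positive. The triples $\{A_i,B_i,C_i\}$ partition the items into $m$ zero-sum triples. A second such partition consists of the solution on the $A$-items, the left stars on the $B$-items, and the right stars on the $C$-items. Take the triples as vertices, and let every item join its two triples. The resulting graph is simple, cubic, bipartite, and $(L,c)$-magic.

Conversely, in an $(L,c)$-magic graph every vertex has degree three, so it represents a zero-sum triple. Since the graph is simple, each item lies in exactly two distinct represented triples. By (i), every triple $\{A_i,B_i,C_i\}$ is represented. By (ii), each $A_i$ then lies in exactly one represented triple of $A$-items. These triples solve the instance. ∎

### A.3 Proofs of Sections 4.2 and 4.3

**Proof of Claim 16.** For each $i$, choose an even word $X_i$ and an odd word $Y_i$ at distance $a_i$. These $2m$ words are distinct. For instance, $X_i=X_j$ with $i\ne j$ would give $Y_i\ne Y_j$ and $e=d(Y_i,Y_j)\le a_i+a_j<6u$.

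For $i\ne j$, put $t_{ij}=b-d(X_i,Y_j)$. Each $t_{ij}$ is $0$ or at least $2Q$. Let $\eta=2m^2+m$, and define $w$ as in Lemma 12. Then
$$0\le\|w\|^2=\sum_ia_i+m(m-1)(b-e)-\sum_{i\ne j}t_{ij}=2mc+\eta-\sum_{i\ne j}t_{ij}.\tag{2}$$

Any further word $Z$ would have distance $e$ from the $m$ chosen words of its own parity, and distance at most $b$ from the other $m$. This gives
$$|\langle w,\hat Z\rangle|\ge m(4c-1)>2mc+\eta\ge\|w\|^2,$$
contrary to Lemma 12. So there are no further words.

It follows that, for every $\ell\in L$, the value $2\ell$ occurs among the $t_{ij}$. One occurrence of each already contributes $2mc$ to the sum in (2). As $\eta<2Q$, each value $2\ell$ occurs exactly once, all other $t_{ij}$ vanish, and $\|w\|^2=\eta$. Finally,
$$\langle w,\hat X_i\rangle=(m-1)(e-b)-a_i+\sum_{j\ne i}t_{ij}=\sum_{j\ne i}t_{ij}-2c-m-2i.$$
Thus $\sum_{j\ne i}t_{ij}-2c$ is a multiple of $Q$ of absolute value at most $\eta+3m<Q$, so it is zero. The same argument applies to the column sums. Joining $X_i$ and $Y_j$ by an edge with label $t_{ij}/2$ whenever $t_{ij}>0$ gives an $(L,c)$-magic graph. ∎

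**Proof of Claim 18.** We write $x=y\pm z$ for $|x-y|\le z$, and $d_M(X,Y)$ for $|(X\triangle Y)\cap M|$. Every even level is at least $e$, every odd level is at most $b$, and $e-b=c-1$. Distinct levels of the same parity differ by at least $Q$.

Choose words with $d(X_1,Y_1)=c+3$ and $d(X_2,Y_2)=3c+3$, where $X_1$ and $X_2$ have the same parity. They are distinct since $4c+6<e$. Call all other words *extra*. As $|D_2|>15=\binom62$, there are at least three extra words. After exchanging the letters $X$ and $Y$ if necessary, at least two of them have the parity of $X_1$.

*Step 1: distances to the four chosen words.* Let $Z$ be any extra word with the parity of $X_1$. Lemma 12 for the two pairs gives
$$2c-2\le\langle w,\hat Z\rangle\le\|w\|_1\le\|w\|^2\le(4c+6)-2(c-1)=2c+8.\tag{3}$$
The outer estimates replace even distances by $e$ and odd distances by $b$. Their total slack is at most $10<Q$, so they are exact:
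$$d(X_1,X_2)=d(Y_1,Y_2)=d(Z,X_i)=e,\qquad d(X_1,Y_2)=d(X_2,Y_1)=d(Z,Y_i)=b.\tag{4}$$

Let $T=X_1\triangle Y_1$, $J=(X_2\triangle Y_2)\setminus T$, and $I=T\cup J$. For any word $W$, the numbers $d_T(W,X_1)$ and $d_T(W,Y_1)$ have sum $c+3$ and difference $d(W,X_1)-d(W,Y_1)$. Moreover, each element of $J$ on which $Z$ and $Y_2$ differ contributes $2$ to $\|w\|_1-\langle w,\hat Z\rangle$, and no element contributes negatively. Hence (3) and (4) give
$$d_T(Z,Y_1)=d_T(X_2,Y_1)=2,\qquad d_T(Y_2,Y_1)=c+1,\qquad d_J(Z,Y_2)\le5.\tag{5}$$
In particular, $d_I(Z,M)\le7$ for the fixed set $M=(Y_1\cap T)\cup(Y_2\cap J)$.

*Step 2: all extra words have the same parity.* Write $d'=d-d_I$ for the distance outside $I$. Suppose that an extra word $W$ has the parity of $Y_1$. By symmetry, $d_I(W,I\setminus M)\le7$. Since $|I|\ge3c+3$, every $Z$ as in Step 1 satisfies
$$d'(Z,W)\le b-(3c+3-14)=N-2c+14.$$
For two such words $Z\ne Z'$, the triangle inequality gives $e-14\le d'(Z,Z')\le2(N-2c+14)$. This means $6c\le N+40$, which is false.

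*Step 3: the extra words outside $I$.* By (5), $d_T(X_2,Y_2)=c+1\pm2$, so $|J|=2c+2\pm2$. We have $d(Y_1,Y_2)-d(Y_1,X_2)=c-1$. The set $T$ contributes exactly $c-1$ to this difference, and the elements outside $I$ contribute nothing. As $X_2$ and $Y_2$ are complementary on $J$, we get
$$d_J(Y_1,Y_2)=|J|/2=c+1\pm1.$$
Together with (5), this yields $d_J(Z,Y_1)=c+1\pm6$ and $d_T(Z,Y_2)=c+1\pm2$. Subtracting the contributions of $T$ and $J$ from (4) gives
$$d'(Y_1,Y_2)=N\pm1,\qquad d'(Z,Y_1)=N\pm6,\qquad d'(Z,Y_2)=N\pm6.$$
Put $B=(Y_1\triangle Y_2)\setminus I$ and $O_Z=(Z\triangle Y_1)\setminus(I\cup B)$. Then $d'(Z,Y_1)+d'(Z,Y_2)=|B|+2|O_Z|$, so
$$|B|=N\pm1,\qquad 2|O_Z|=N\pm13.\tag{6}$$

*Step 4: counting the extra words.* For distinct extra words, put
$$\varepsilon_{ZZ'}=d(Z,Z')-e\in L\cup\{0\},\qquad \omega_{ZZ'}=|O_Z\cap O_{Z'}|.$$
Let $\varepsilon_Z$ and $\omega_Z$ be the sums of these numbers over all extra $Z'\ne Z$. We have
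$$d(Z,Z')=d_I(Z,Z')+d_B(Z,Z')+|O_Z|+|O_{Z'}|-2\omega_{ZZ'}$$
and $0\le d_I(Z,Z')\le14$. By (6), $d_B(Z,Z')=2c+\varepsilon_{ZZ'}+2\omega_{ZZ'}\pm25$.

Let $v_Z$ be the restriction of $\hat Z$ to $B$. Since $\langle v_Z,v_{Z'}\rangle=|B|-2d_B(Z,Z')$, we obtain
$$\langle v_Z,v_Z\rangle=4c-\frac cm\pm1,\qquad \langle v_Z,v_{Z'}\rangle=-\frac cm-2\varepsilon_{ZZ'}-4\omega_{ZZ'}\pm51.$$
Let $q$ be the number of extra words, and let $g=\sum_Zv_Z$. Then
$$\langle g,v_Z\rangle=4c-\frac{qc}m-2\varepsilon_Z-4\omega_Z\pm51q.\tag{7}$$

By (4) and Step 2, every level $e+\ell$ occurs between two extra words. Hence $\sum_Z\varepsilon_Z=2(mc+x)$, where $x\ge0$ is the total of all label occurrences beyond the first. Summing (7) over $Z$ and completing the square gives
$$\|g\|^2+4x+4\sum_Z\omega_Z+\frac cm(q-2m)^2\le51q^2.\tag{8}$$
If $q\ne2m$, then $q\le3m|q-2m|$, and the right side is at most $459m^2(q-2m)^2$. This is impossible because $c/m\ge500m^2$. Thus $q=2m$.

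*Step 5: the magic graph.* The right side of (8) is now $204m^2<Q$. Since $x$ is a multiple of $Q$, we have $x=0$, so every label occurs exactly once. As $g$ is integral, $|\langle g,v_Z\rangle|\le\|g\|^2$. Therefore (7) and (8) give
$$|2c-2\varepsilon_Z|\le\|g\|^2+4\omega_Z+102m\le204m^2+102m<Q.$$
The left side is a multiple of $Q$, so $\varepsilon_Z=c$ for every extra word $Z$. Joining $Z$ and $Z'$ by an edge with label $\varepsilon_{ZZ'}$ whenever this number is positive gives an $(L,c)$-magic graph. ∎
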